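# The Chvátal-Gomory Closures of a Large Convex Body of Positive Curvature

Claude

*Autonomous unpublished manuscript*

Let $K\subseteq\mathbb R^n$, $n\ge2$, be a convex body with $C^2$ boundary and positive curvature. We prove that, for fixed $k\ge1$ and $0\le j<n$, the $k$-th Chvátal-Gomory closure of $RK+z$ has $(c_{n,j,k}+o(1))\operatorname{as}(K)R^{n(n-1)/(n+1)}$ faces of dimension $j$ as $R\to\infty$, uniformly in the translation $z$. Here $\operatorname{as}(K)$ is the affine surface area, and $c_{n,j,k}>0$ does not depend on $K$. For a random linear objective with a fixed density, we also prove that the fraction of the integrality gap closed by $k$ rounds, and the number of rounds that close all of it, have limit distributions that do not depend on $K$. For these bodies, this turns the polyhedrality theorem of Dadush, Dey and Vielma [14] into an asymptotic formula.

*Key words*: nonlinear integer programming; Chvátal-Gomory closure; affine surface area; geometry of numbers

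*MSC Subject Classification*: Primary: 90C10, 52C07; Secondary: 52A27, 37A17

---

## 1. Introduction

Chvátal-Gomory (CG) cuts [12, 19] strengthen the continuous relaxation of an integer program by rounding. If $a\in\mathbb Z^n$ and $\langle a,x\rangle\le d$ holds on a convex set $C$, then $\langle a,x\rangle\le\lfloor d\rfloor$ holds on $C\cap\mathbb Z^n$. Imposing all these cuts gives the CG closure of $C$. Schrijver [28] showed that finitely many cuts suffice for a rational polyhedron. Dey and Vielma [16] treated rational ellipsoids, and Dadush, Dey and Vielma then proved the following.

**Theorem 1.1** ([14, Theorem 2.2 and Section 4]) *The CG closure of a strictly convex body $C$ is a rational polytope. If it meets $\operatorname{int}(C)$, it is defined by finitely many CG cuts.*

Polyhedrality was later extended to all polytopes [17] and all compact convex sets [15, 9]. These results do not say how many cuts are needed or how much the cuts achieve. For rational polyhedra in fixed dimension, the closure has polynomially many facets [8]. For curved bodies, to our knowledge, even the order of magnitude of the number of facets was unknown, already for a disk.

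More is known about the integer hull. Balog and Bárány [3] in the plane, and Bárány and Larman [6] in general, showed that the integer hull of a ball of radius $R$ has $\Theta(R^{n(n-1)/(n+1)})$ faces of each dimension. Balog and Deshouillers [4] found an asymptotic formula in the plane after averaging over $R$. Estimates for a randomly placed lattice appear in [7, 24]. The upper bound on face numbers follows from this extension of a theorem of Andrews [1].

**Theorem 1.2** ([6]) *A full-dimensional lattice polytope in $\mathbb R^d$ of volume $V$ has $O_d(V^{(d-1)/(d+1)})$ faces.*

In this paper we find the asymptotic number of faces of every dimension, after any fixed number of CG rounds, for dilates of any body with $C^2$ boundary and positive curvature. No averaging over radii or translations is needed. We also show that the performance of CG cuts on a random objective obeys a limit law that is the same for all such bodies.

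The main difficulty is that a CG closure is not a lattice polytope, and the analogue of Theorem 1.2 for closures is false. Strictly convex bodies inside a fixed ball can have closures with arbitrarily many facets (Example 2.1). Nor can we count cuts by bounding their coefficients, which are unbounded even over the translates of one ball (Example 2.2). We instead develop quantitative forms of the two separation properties in [14]: fractional boundary points are cut off, and near an integral boundary point the closure is confined to a cone.

To pass from an upper bound to a limit, we rescale the boundary to a paraboloid, as is done for random polytopes [10]. We then apply Ratner's theorem in the space of affine lattices, following a strategy of Elkies and McMullen [18]; see also [23].

Section 2 states the results and outlines the proofs. Section 3 contains the separation estimates, and Section 4 uses them to count faces. Section 5 constructs the local limit, and Section 6 proves the main theorems. Auxiliary proofs are in the appendix. We use [27] for convex geometry and [11] for the geometry of numbers.

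## 2. Background and Proof Outline

Throughout, $n\ge2$ and $\sigma_C$ is the support function of $C$. An affine function $\ell(x)=\langle a,x\rangle-b$ is *integral* if $(a,b)\in\mathbb Z^{n+1}$.

**Definition 2.1** *For a compact convex set $C$, let*
$$\mathrm{CGC}(C)=\{x:\ \ell(x)\le0\text{ for every integral }\ell\text{ with }\max\nolimits_C\ell<1\}.$$
*Put $C^0=C$, $C^k=\mathrm{CGC}(C^{k-1})$ and $C^\infty=\operatorname{conv}(C\cap\mathbb Z^n)$.*

Faces are nonempty and proper, and $f_j$ counts those of dimension $j$. Each facet of a full-dimensional rational polytope is defined by a unique valid inequality $\ell\le0$ with $(a,b)$ primitive in $\mathbb Z^{n+1}$. We call $\ell$ a *facet function*. The next lemma is proven in the appendix.

**Lemma 2.1** *Let $C$ be a strictly convex body with $C^\infty$ full-dimensional, and let $k\ge1$. Every facet function $\ell$ of $C^k$ satisfies*
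$$\max\nolimits_{C^{k-1}}\ell<1\qquad\text{and}\qquad\max\nolimits_C\ell\le H_k:=1+n+\dots+n^{k-1}.$$

**Definition 2.2** *A convex body $K$ is positively curved if its boundary is $C^2$ and its Gaussian curvature $\kappa$ is positive everywhere. Its affine surface area is $\operatorname{as}(K)=\int_{\operatorname{bd}(K)}\kappa^{1/(n+1)}$. We write $\kappa(\nu)$ for the curvature at the point with outer unit normal $\nu$.*

**Theorem 2.1** *For $k\ge1$ and $0\le j\le n-1$ there is a constant $c_{n,j,k}\in(0,\infty)$ such that, for every positively curved body $K\subseteq\mathbb R^n$,*
$$f_j\big((RK+z)^k\big)=\big(c_{n,j,k}+o(1)\big)\operatorname{as}(K)\,R^{\frac{n(n-1)}{n+1}}$$
*as $R\to\infty$, uniformly in $z\in\mathbb R^n$.*

In particular, the number of cuts needed for the closure of a ball is exponential in $\log R$ in every fixed dimension, in contrast with [8]. The constants are obtained from integrals over the space of affine lattices. We do not give closed forms or a rate of convergence.

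The second theorem concerns maximizing $\langle\nu,x\rangle$ over $C\cap\mathbb Z^n$, where $C=RK+z$. Let
$$\Delta_k(\nu)=\sigma_C(\nu)-\sigma_{C^k}(\nu),\qquad r(\nu)=\min\{k:\Delta_k(\nu)=\Delta_\infty(\nu)\}.$$
Thus $\Delta_\infty$ is the integrality gap, and $r$ is the number of rounds needed to close it.

**Theorem 2.2** *Let $K$ be positively curved, and let $\nu$ be a random unit vector with a fixed density. Let $R\to\infty$, with $z$ depending arbitrarily on $R$.*

*(i) For each $k\ge1$, the pair $R^{\frac{n-1}{n+1}}\kappa(\nu)^{-\frac1{n+1}}(\Delta_k,\Delta_\infty)$ converges in distribution to a pair of positive random variables whose law depends only on $n$ and $k$. Hence the fraction $\Delta_k/\Delta_\infty$ also has a limit law depending only on $n$ and $k$.*

*(ii) $r(\nu)$ converges in distribution to an almost surely finite random variable whose law depends only on $n$.*

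*(iii) If $\nu$ is uniform, there are constants $c_K,R_K$ such that $\Pr(r(\nu)>k)\le c_K/k$ for all $k\ge1$, $R\ge R_K$ and $z$.*

### 2.1 Proof Outline of Theorem 2.1

Two examples show what an upper bound must overcome.

**Example 2.1** *Let $D_m=\{(1,u):u\in\mathbb R^2,\ \|u-(2m,0)\|\le m\}$, let $B^3$ be the unit ball, and let $C_m$ be the polar of $\operatorname{conv}(\{0\}\cup D_m)+\frac14B^3$. Then $C_m$ is a strictly convex body inside $4B^3$, and $f_2(C_m^1)\to\infty$ as $m\to\infty$. The appendix gives the verification.*

**Example 2.2** *Fix a large ball and a unit vector $\nu$ that is not a multiple of an integer vector. Translate the ball so that the origin lies outside it, at distance $\varepsilon$ along the normal $\nu$. Some facet function of the closure has $\ell(0)\ge1$, so its normal $a$ separates the origin from the ball. As $\varepsilon\to0$ we get $a/\|a\|\to\nu$, and hence $\|a\|\to\infty$.*

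The boundary of $RK+z$ is covered by about $R^{n(n-1)/(n+1)}$ caps of unit volume. We attach to each cap a number $\alpha\ge1$ that measures how degenerate $\mathbb Z^n$ is relative to its shape. The proportion of caps with $\alpha>t$ is $O(t^{-n})$.

The central estimate, Proposition 4.1, says that a cap meets $O(\alpha^\gamma(1+\log\alpha)^2)$ faces, where
$$\gamma:=\frac{n(n+1)}{n+2}=n-1+\frac2{n+2}.$$
Because $\gamma<n$, the local face counts are uniformly integrable. We then show that they converge in distribution to the counts for a paraboloid and a random affine lattice.

### 2.2 Proof Outline of Theorem 2.2

The same local limit gives the convergence statements. For the tail bound, an objective that needs many rounds must be close to the normal of a large cap with no interior integer points. The flatness theorem shows that such objectives are rare.

## 3. Separation

Fix a positively curved $K$, and put
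$$C=RK+z,\qquad \rho=R^{1/(n+1)},\qquad N=\rho^{n-1}.$$
Then $N^n=R^{n(n-1)/(n+1)}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $K$ and $k$, and $R$ is large in terms of these data. No constant depends on $z$.

Let $x(\nu)\in\operatorname{bd}(C)$ have outer unit normal $\nu$, and put $d(\nu,\tilde\nu)=\rho^n\|\nu-\tilde\nu\|$. For $u\in C$, let $\delta(u)=N\operatorname{dist}(u,\operatorname{bd}(C))$, and let $\nu(u)$ be the normal at a nearest boundary point.

For $0<t\le\rho^n$, let $E(\nu,t)$ be the centered ellipsoid with semiaxis $t^2/N$ along $\nu$ and semiaxes $\rho t$ in $\nu^\perp$. Its volume is $\asymp t^{n+1}$. The *$(\nu,t)$-coordinates* $y=(y',y_n)$ have origin $x(\nu)$ and last axis along $\nu$, and they turn $E(\nu,t)$ into the unit ball. We write $|\cdot|$ for the Euclidean norm of vectors and linear forms in such coordinates.

The Gauss map of $K$ is a $C^1$ diffeomorphism. By Blaschke's rolling theorem, at each boundary point $C$ has an inner and an outer tangent ball of radius $\asymp R$. This gives the following facts.

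**(G1)** There is a constant $c_0\in(0,\frac12]$ such that, in $(\nu,t)$-coordinates, $C$ contains the ball of radius $c_0$ about $-c_0e_n$ and lies in $\{y_n\le-c_0|y'|^2\}$. Its support function in these coordinates therefore satisfies
$$c_0(|p|-p_n)\le\sigma(p),\qquad\text{and}\qquad \sigma(p)\le\frac{|p'|^2}{4c_0p_n}\ \text{ if }p_n>0.$$

**(G2)** $E(\nu,t)\subseteq(t/s)E(\nu,s)$ for $t\le s$. If $d(\nu,\tilde\nu)\lesssim t$, then $E(\tilde\nu,t)$ and $x(\tilde\nu)-x(\nu)$ lie in $O(1)E(\nu,t)$.

**(G3)** $\|x(\nu)-x(\tilde\nu)\|\asymp\rho\,d(\nu,\tilde\nu)$, and for $u\in C$,
$$N\big(\sigma_C(\nu)-\langle\nu,u\rangle\big)\asymp\delta(u)+d(\nu,\nu(u))^2.$$

For the last estimate, the tangent balls give the case $\delta(u)=0$. Moving from $x(\nu(u))$ to $u$ changes the left side by at most $\delta(u)$, and the left side is always at least $\delta(u)$.

We also use standard consequences of Minkowski's second theorem and Mahler's transference theorem. Let $E$ be a centered ellipsoid with successive minima $\lambda_i(E)$ and polar $E^\circ$, and let $S=\operatorname{span}(\mathbb Z^n\cap E)$.

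**(L1)** $\#(\mathbb Z^n\cap E)\asymp\prod_i\max(1,1/\lambda_i(E))\asymp\operatorname{vol}(S\cap E)/\det(S\cap\mathbb Z^n)$. Any translate of $O(1)E$ contains $O(\#(\mathbb Z^n\cap E))$ integer points.

**(L2)** $\#(\mathbb Z^n\cap E^\circ)\asymp\#(\mathbb Z^n\cap E)/\operatorname{vol}(E)$. Every vector is within $O(1/\lambda_1(E))$ of $\mathbb Z^n$ in the norm $\sigma_E$.

Define
$$h(\nu,t)=\#(\mathbb Z^n\cap E(\nu,t)),\qquad\alpha(\nu)=h(\nu,1),\qquad\beta(\nu)=\max\{1,1/\lambda_1(E(\nu,1))\}.$$
Then $\beta\le\alpha$. By (G2) and (L1),
$$h(\nu,s)\lesssim1+s\,\alpha(\nu)\qquad(0<s\le2).\tag{1}$$

The separating cuts in [14] come from Dirichlet's theorem. Ours come from Khinchin's transference principle, in the following form.

**Theorem 3.1** ([20]) *For every full-rank lattice $\Gamma\subseteq\mathbb R^d$ and $\xi\in\mathbb R^d$, there is a nonzero vector $w$ in the dual lattice with $\operatorname{dist}(\langle\xi,w\rangle,\mathbb Z)\ge c_d|w|\operatorname{dist}(\xi,\Gamma)$. Here $c_d>0$ depends only on $d$.*

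**Lemma 3.1** *There is a positive integer $L=L(n,c_0)$ with the following property, where $q=L!$. Let $y$ be any affine coordinates on $\mathbb R^n$, and let $D\subseteq\{y_n\le-c_0|y'|^2\}$. Then at least one of the following holds.*

*(i) Some integral $\ell$ has $\sup_D\ell<1$ and is positive on $\{|y|\le1/4\}$.*

*(ii) Some point of $q^{-1}\mathbb Z^n$ has $|y|\le L$.*

*(iii) Some nonzero integer vector has coordinates $v$ with $|v|\le L$ and $|v_n|\ge|v|/L$.*

**Proof.** Identify an affine function with its coefficient vector in the coordinates $y$. The integral functions then form a lattice in $\mathbb R^{n+1}$. Let $\ell_0=\frac12+y_n$. If $\ell$ is within $\varepsilon$ of $\ell_0$, then on $D$
$$\ell\le\tfrac12+\varepsilon+\varepsilon|y'|-(1-\varepsilon)c_0|y'|^2,$$
while $\ell\ge\frac12-\varepsilon-\frac14(1+\varepsilon)$ on $\{|y|\le\frac14\}$. So for a small $\varepsilon=\varepsilon(c_0)$, any integral function within $\varepsilon$ of $\ell_0$ gives (i).

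If there is no such function, Theorem 3.1 gives a nonzero dual vector $\pi$ with $\operatorname{dist}(\pi(\ell_0),\mathbb Z)\ge|\pi|/L$, for a suitable $L$. In particular $|\pi|\le L$. Dual vectors have the form $\pi(\ell)=\langle a,w\rangle-mb$ with $(w,m)\in\mathbb Z^{n+1}$.

If $m\ne0$, then $\pi(\ell)=m\,\ell(w/m)$, so $|\pi|^2=m^2(1+|y(w/m)|^2)$. This gives (ii). If $m=0$ and $v$ is the coordinate vector of $w$, then $|\pi|=|v|$ and $\pi(\ell_0)=v_n$. This gives (iii). □

The distance from $x(\nu)$ to the points in case (ii) is measured by
$$s(\nu)=\inf\Big(\{1\}\cup\{t\in(0,1]:(x(\nu)+E(\nu,t))\cap q^{-1}\mathbb Z^n\ne\emptyset\}\Big).$$
Away from these points, the closure can approach the boundary only if there are many short lattice vectors.

**Proposition 3.1** *Let $u\in C^1$ and $0<t_0\le1$, with $\delta(u)\le t_0^2$. Put $\nu=\nu(u)$ and $s=\max(t_0,s(\nu))$. Then*
$$h(\nu,s)\gtrsim(s/t_0)^2\,h(\nu,t_0).$$

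**Proof.** We may assume $s>4Lt_0$. Consider the values $t=2^it_0$ in $[2t_0,s/(2L)]$, and apply Lemma 3.1 to $C$ in $(\nu,t)$-coordinates. Case (i) fails because $|u|\le1/4$. Case (ii) fails because $LE(\nu,t)\subseteq E(\nu,Lt)$ and $Lt<s(\nu)$. So (iii) holds for each such $t$.

The nonzero subspaces $S_t=\operatorname{span}(\mathbb Z^n\cap LE(\nu,t))$ increase with $t$. Our values of $t$ therefore split into at most $n$ runs on which $S_t$ is constant. Consider a run from $t_1$ to $t_2$ with subspace $S$, and put $\theta=t_1/t_2$.

In $(\nu,t_2)$-coordinates, (iii) shows that the projection of $e_n$ onto $S$ has length at least $1/L$. Thus $S\cap E(\nu,t_1)$ lies in a ball of radius $\theta$ and in a slab of $S$ of half-width $L\theta^2$. Its volume is $\lesssim\theta^{\dim S+1}\le\theta^2$, whereas $S\cap E(\nu,t_2)$ is a unit ball. By (L1),
$$h(\nu,t_2)\gtrsim(t_2/t_1)^2h(\nu,t_1).$$
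Multiply these inequalities over the runs, using the monotonicity of $h$ between runs. □

## 4. The Number of Faces in a Cap

Although $C^k$ is not a lattice polytope, its facet functions are lattice points. This lets us use Theorem 1.2 one dimension higher.

**Lemma 4.1** *Let $V\subseteq\mathbb R^n$. Suppose that the facet functions of all facets of $C^k$ meeting $V$ lie in an origin-symmetric convex body $\mathcal B\subseteq\mathbb R^{n+1}$ with $M$ integer points. Then $O(M^{n/(n+2)})$ faces of $C^k$ meet $V$.*

**Proof.** Let $\Pi$ be the convex hull of $0$ and these functions. Let $G$ be a face meeting $V$, and take $u$ in its relative interior. The functional $\ell\mapsto\ell(u)$ is nonpositive on $\Pi$. The face of $\Pi$ on which it vanishes contains exactly those of our facet functions whose facets contain $G$, so it determines $G$.

By van der Corput's theorem, applied in $\operatorname{span}(\Pi)$, the volume of $\mathcal B\cap\operatorname{span}(\Pi)$ relative to the lattice of that subspace is $O(M)$. Now apply Theorem 1.2 to $\Pi$, whose dimension is at most $n+1$. □

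Suppose that a facet function with normal $a$ vanishes at $u\in C$, and write $\bar a=a/\|a\|$. Lemma 2.1 and (G3) give
$$\frac{\|a\|}N\Big(\delta(u)+d(\bar a,\nu(u))^2\Big)\lesssim1.\tag{2}$$

**Lemma 4.2** *For every $T>0$, the number of faces of $C^k$ containing a point with $\delta(u)\ge T$ is $O((N/T)^n)$, with a constant independent of $T$.*

**Proof.** By (2), all facets containing such a face have $\|a\|\le M$, where $M=O(N/T)$. We may assume $M\ge1$. Let $Q$ be defined by the facets with $\|a\|\le M$ and a large coordinate box. Near a relative interior point of any face being counted, $Q$ agrees with $C^k$. It is therefore enough to count the faces of $Q$.

Triangulate the normal fan of $Q$ without adding rays. Each maximal cone gives a lattice simplex with a vertex at $0$ inside the ball of radius $M$. These simplices have disjoint interiors and volume at least $1/n!$. Hence the fan has $O(M^n)$ cones. □

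For the rest of this section, fix $T\ge1$ and a unit vector $\nu_0$. Constants may now also depend on $T$. Let
$$\mathrm{Cap}=\{u\in C:\langle\nu_0,u\rangle\ge\sigma_C(\nu_0)-T/N\},\qquad\alpha=\alpha(\nu_0),\qquad\beta=\beta(\nu_0).$$
By (G3), points of the cap have $\delta(u)\lesssim1$ and $d(\nu(u),\nu_0)\lesssim1$. All normals $\nu$ used below satisfy $d(\nu,\nu_0)\lesssim1$, so $\alpha(\nu)\asymp\alpha$ and $\beta(\nu)\asymp\beta$.

**Lemma 4.3** *For $0<s\le1$, the union of the sets $x(\nu(u))+2E(\nu(u),s)$ over $u\in\mathrm{Cap}$ contains $O(\alpha(s+1/\beta))$ points of $q^{-1}\mathbb Z^n$.*

**Proof.** In $(\nu_0,1)$-coordinates the union lies in a ball of bounded radius, which contains $O(\alpha)$ such points. This settles the case $\beta=1$.

Otherwise there is an integer vector $v$ with $|v|=1/\beta$. The line parallel to $v$ through any of our points contains at least $\beta$ points of $q^{-1}\mathbb Z^n$ in the ball whose radius is larger by one. So our points lie on $O(\alpha/\beta)$ such lines.

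In this region the boundary is a graph $y_n=-\phi(y')$, where $|\nabla\phi|\lesssim1$ and the Hessian of $\phi$ has eigenvalues $\asymp1$. The union lies in $\{|f|\lesssim s^2\}$, where $f=y_n+\phi(y')$. Along a line with unit direction $e$,
$$f''\gtrsim|e'|^2\qquad\text{and}\qquad|f'|\ge|e_n|-O(|e'|).$$
Thus either $f''\gtrsim1$ or $|f'|\gtrsim1$ throughout the region. The line meets $\{|f|\lesssim s^2\}$ there in at most two intervals of length $O(s)$, which contain $O(1+\beta s)$ of our points. □

We first count the faces that come very close to the boundary. This is where the large coefficients of Example 2.2 occur. We will see that they occur in tight clusters.

**Lemma 4.4** *There is a constant $\eta_0\in(0,1)$ such that $O(\alpha^\gamma)$ faces of $C^k$ contain a point $u\in\mathrm{Cap}$ with $\delta(u)\le(\eta_0/\beta)^2$.*

**Proof.** We choose constants $\zeta,\theta,\eta$ in this order.

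By (G1), choose $\zeta\in(0,\frac16)$ so that $|p-e_n|\le3\zeta$ implies $\sigma(p)\le\frac1{10}$. Put $t=\theta/\beta$. By (G2), $\lambda_1(E(\nu,t))\gtrsim1/\theta$. By (L2), we can choose $\theta\le1$ so that $h(\nu,t)=1$ and, in $(\nu,t)$-coordinates, every linear form is at distance less than $\zeta$ from a form in $q\mathbb Z^n$. Finally, $\eta$ will be sufficiently small, and $\eta_0=\eta\theta$. The implied constants below do not depend on $\eta$.

*Step 1: each such point $u\in C^k$ is close to an integer point.* Apply Lemma 3.1 in $(\nu(u),2\eta t)$-coordinates. Case (i) fails because $u\in C^1$. Case (iii) fails once $2L\eta\le1$, because $h(\nu(u),t)=1$. Hence there is
$$w\in q^{-1}\mathbb Z^n\cap\big(x(\nu(u))+LE(\nu(u),2\eta t)\big).$$
In $(\nu(u),t)$-coordinates, $|u|,|w|\lesssim\eta$.

Suppose $w\notin\mathbb Z^n$. For some $a\in\mathbb Z^n$, the fractional part of $\langle a,w\rangle$ lies in $[\frac13,\frac23]$. Adding an element of $q\mathbb Z^n$, we may assume $|a-e_n|<\zeta$. The integral function $\ell=\langle a,\cdot\rangle-\lfloor\langle a,w\rangle\rfloor$ then satisfies
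$$\max\nolimits_C\ell\le\tfrac23+\tfrac1{10}+O(\eta)<1,\qquad\ell(u)\ge\tfrac13-O(\eta)>0.$$
This contradicts $u\in C^1$, so $w\in\mathbb Z^n$.

By Lemma 4.3 with $s=t$, only $O(\alpha/\beta)$ points $w$ occur. Since $(\alpha/\beta)\beta^\gamma\le\alpha^\gamma$, it suffices to show that each $w$ accounts for $O(\beta^\gamma)$ faces.

*Step 2: a cone at $w$.* Fix $w$, and let $x(\nu)$ be its nearest boundary point. By (G3), $d(\nu,\nu(u))\lesssim\eta t$ for every $u$ assigned to $w$. Use $(\nu,t)$-coordinates, translated so that $w=0$. By (G2), these points $u$ satisfy $|u|\lesssim\eta$, and $x(\nu)=-\varepsilon e_n$ with $|\varepsilon|\lesssim\eta$. Note that $\varepsilon>0$ exactly when $w\notin C$.

Integral functions now have the form $\langle a,y\rangle-b$, with $a$ an integral form and $b\in\mathbb Z$. Property (G1) becomes
$$c_0(|p|-p_n)\le\sigma(p)+\varepsilon p_n\le\frac{|p'|^2}{4c_0p_n},\tag{3}$$
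where the upper bound requires $p_n>0$.

Every integral form $p$ with $|p-e_n|\le3\zeta$ has $\sigma(p)<1$, so $\langle p,y\rangle\le0$ on $C^1$. By the choice of $\theta$, the convex hull of these forms contains the ball of radius $\zeta$ about $e_n$. Therefore
$$C^1\subseteq\{y:y_n\le-\zeta|y|\}.\tag{4}$$

*Step 3: the facets near $w$.* Let $\langle a,y\rangle-b$ be a facet function of $C^k$ that vanishes at one of the points $u$.

Suppose first that $b\ge0$. If $a/|a|$ were at distance less than $\zeta$ from $e_n$, then by (4) the function would be negative on $C^1\setminus\{0\}$, and it could not define a facet. Hence $|a|-a_n\ge\zeta^2|a|/2$. By (3) and Lemma 2.1,
$$H_k\ge\sigma(a)-\langle a,u\rangle\ge\big(c_0\zeta^2/2-O(\eta)\big)|a|.$$
So $|a|\lesssim1$. Then $b=\langle a,u\rangle=O(\eta)$, which forces $b=0$.

Suppose next that $b\le-1$. The integer point $w$ violates the inequality, so $w\notin C$ and $\varepsilon>0$. An integral form $p$ with $|p-e_n|<\zeta$ has a negative maximum on $C^1$, by (4). Hence $\langle p,y\rangle\le-1$ on $C^2$. This excludes $u$, so $k=1$.

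It follows that $\sigma(a)<b+1\le0$. The lower bound in (3) gives $a_n>0$ and $|a'|\lesssim\sqrt\varepsilon\,a_n$.

Take an integral form $p$ within distance one of $M\varepsilon^{-1/2}e_n$, where $M$ is a large constant depending on $c_0$. By (3), $\sigma(p)<0$. Hence $\langle p,u\rangle\le-1$, and so $|u|\gtrsim\sqrt\varepsilon$. Using (3), (4) and the smallness of $\varepsilon$, we get
$$1>\sigma(a)-\langle a,u\rangle\ge-\varepsilon a_n+(\zeta a_n-|a'|)|u|\gtrsim\sqrt\varepsilon\,a_n.$$
Thus $|a'|\lesssim1$. Moreover $b>\sigma(a)-1\ge-\varepsilon a_n-1>-2$, so $b=-1$.

Now let $a$ and $\tilde a$ be two normals of this second kind, with corresponding points $u$ and $\tilde u$. Then
$$\langle a-\tilde a,u\rangle\ge0\ge\langle a-\tilde a,\tilde u\rangle.$$
So $a-\tilde a$ vanishes at a point of the segment $[u,\tilde u]\subseteq C^1$. That point is nonzero and satisfies (4). Hence $|a_n-\tilde a_n|\le|a'-\tilde a'|/\zeta\lesssim1$.

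Let $a^*$ be one normal of the second kind, or $0$ if there is none. We have shown that all the facet functions in question lie in
$$\{(a,b):|b|\le1,\ |a+ba^*|\le O(1)\}.$$
By (L1) and (L2), this symmetric convex body has $O(t^{-(n+1)})=O(\beta^{n+1})$ integer points. Lemma 4.1 gives $O(\beta^\gamma)$ faces. □

**Proposition 4.1** *The number of faces of $C^k$ that meet $\mathrm{Cap}$ is $O(\alpha^\gamma(1+\log\alpha)^2)$.*

**Proof.** Consider a cell
$$V(\nu,t)=\{u\in C:t^2\le\delta(u)\le4t^2,\ d(\nu(u),\nu)\le t\}.$$
Suppose that a facet function $\ell$ with normal $a$ vanishes at $u\in V(\nu,t)$. By (2),
$$\sigma_{E(\nu(u),t)}(a)\le\frac{\|a\|}N\big(t^2+t\,d(\bar a,\nu(u))\big)\lesssim1.$$
By (G2), $\sigma_{E(\nu,t)}(a)\lesssim1$ and $|\ell(x(\nu))|\lesssim1$. These two conditions define a symmetric convex body with $O(t^{-(n+1)}h(\nu,t))$ integer points, by (L2). Lemma 4.1 gives
$$\#\{\text{faces meeting }V(\nu,t)\}\lesssim t^{-\gamma}h(\nu,t).\tag{5}$$

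By Lemma 4.4, we need only consider points $u\in\mathrm{Cap}\cap C^k$ with $t^2\le\delta(u)<4t^2$ for some $t=2^i\eta_0/\beta$, $i\ge0$. The points with $t\ge1/2$ lie in $O(1)$ cells, and they account for $O(\alpha)$ faces.

For $t<1/2$ and $s\le2$ of the form $2^mt$, let $U(t,s)$ be the set of these points with
$$s/2<\max\{2t,s(\nu(u))\}\le s.$$
There are $O((1+\log\beta)^2)$ pairs $(t,s)$ with $U(t,s)\ne\emptyset$. It remains to show that each such set meets $O(\alpha^\gamma)$ faces.

Let $\mathcal N=\{\nu(u):u\in U(t,s)\}$. Proposition 3.1 gives
$$h(\nu,t)\lesssim(t/s)^2h(\nu,s)\qquad(\nu\in\mathcal N).\tag{6}$$
Since $h\ge1$ and $s\gtrsim1/\beta\ge1/\alpha$, inequalities (1) and (6) imply
$$s/t^2\lesssim\alpha.\tag{7}$$

Choose a maximal $s$-separated set $\{\nu_i\}\subseteq\mathcal N$ for the metric $d$. We claim that
$$\sum_ih(\nu_i,s)\lesssim s\alpha.\tag{8}$$
If $s\ge1$, the sum has $O(1)$ terms, each $O(\alpha)$. If $s<1$, then $x(\nu_i)+E(\nu_i,s)$ contains a point of $q^{-1}\mathbb Z^n$. Hence $x(\nu_i)+2E(\nu_i,s)$ contains at least $h(\nu_i,s)$ such points. These sets have bounded overlap by (G3), so Lemma 4.3 proves (8).

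For each $i$, choose a maximal $t$-separated subset of $\{\nu\in\mathcal N:d(\nu,\nu_i)\le s\}$. It has $O((s/t)^{n-1})$ elements, and each of them satisfies $h(\nu,s)\lesssim h(\nu_i,s)$. The corresponding cells, over all $i$, cover $U(t,s)$. By (5)–(8), the number of faces meeting $U(t,s)$ is at most a constant times
$$\Big(\frac st\Big)^{n-1}t^{-\gamma}\Big(\frac ts\Big)^2s\alpha=\alpha\Big(\frac s{t^2}\Big)^{n-2}t^{-\frac2{n+2}}\lesssim\alpha^{n-1}\beta^{\frac2{n+2}}\le\alpha^\gamma.\qquad\square$$

The matching tail estimate is proven in the appendix.

**Lemma 4.5** *For uniform $\nu$ and all $t\ge1$, $\Pr(\alpha(\nu)>t)\lesssim t^{-n}$.*

## 5. The Local Limit

Let $P=\{y:y_n\le-|y'|^2/2\}$. The affine maps
$$U_v(y)=\big(y'+v,\ y_n-\langle v,y'\rangle-|v|^2/2\big),\qquad v\in\mathbb R^{n-1},$$
form a unipotent group $U$ that preserves $y_n+|y'|^2/2$.

Let $X=\mathrm{ASL}_n(\mathbb R)/\mathrm{ASL}_n(\mathbb Z)$ be the space of affine lattices of covolume one, with its invariant probability measure $\mu$. Closures with respect to $\Lambda\in X$ are defined using the affine functions that take integer values on $\Lambda$. A *rational point* of $\Lambda$ is a rational affine combination of its points.

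Call $\Lambda$ *generic* if the following conditions hold:

- no rational point of $\Lambda$ lies on $\operatorname{bd}(P)$;
- no nonconstant integral function has an integer supremum on $P$;
- no two points of $\Lambda$ have the same last coordinate.

Each condition excludes a countable union of null sets, so almost every $\Lambda$ is generic.

For convex sets $D_i$, write $D_i\to P$ if every compact subset of $\operatorname{int}(P)$ eventually lies in $D_i$, and every compact set disjoint from $P$ is eventually disjoint from $D_i$. By convexity, $\sup_{D_i}\ell\to\sup_P\ell$ whenever the coefficient of $y_n$ in $\ell$ is positive.

**Proposition 5.1** *Let $\Lambda$ be generic and $k\ge1$. There is a full-dimensional, locally polyhedral, closed convex set $P_k(\Lambda)\subseteq\operatorname{int}(P)$, with bounded faces, that has the following property. Let $D_i\to P$ be strictly convex bodies, and let $B$ be bounded. For all large $i$, the closure $D_i^k$ with respect to $\Lambda$ agrees with $P_k(\Lambda)$ on $B$, and the two sets have the same faces meeting $B$.*

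**Proof.** We may assume that $B$ is an open ball meeting the interior of $\operatorname{conv}(\Lambda\cap P)$.

*Cuts through $B$ have bounded caps.* Choose $M$ large and a finite set $Y\subseteq\Lambda\cap\operatorname{int}(P)$ whose convex hull contains the unit neighborhood of $B-Me_n$. Call a nonconstant affine function *local* if it is nonpositive on $Y$ and vanishes somewhere in $B$. Its gradient satisfies $a_n\ge|a|/M$.

Fix $w\in Y$. For a local function $\ell$,
$$\{\ell\ge0\}\subseteq\{y:\langle a,y-w\rangle\ge0\}\subseteq Z:=\{y:y_n-w_n\ge-M|y'-w'|\}.$$
Choose an open ball $B^+$ containing the compact set $Z\cap P$. For large $i$, the body $D_i$ contains $Y$ and misses $Z\cap\operatorname{bd}(B^+)$. The convex set $D_i\cap\{\langle a,y-w\rangle\ge0\}$ contains $w$, so it lies in $B^+$. Hence
$$D_i\cap\{\ell\ge0\}\subseteq B^+\quad\text{for every local }\ell.\tag{9}$$

*Finitely many cuts are relevant.* Let $x\in\operatorname{bd}(P)$. Apply $U_{-x'}$, followed by $y\mapsto(y'/t,y_n/t^2)$. These maps preserve $P$ and move $x$ to $0$. Since $x$ is not rational, cases (ii) and (iii) of Lemma 3.1 fail for small $t$. So a CG cut of $P$ removes $x$.

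As in [14], compactness now gives finitely many cuts that remove $\operatorname{bd}(P)\cap\overline B$. They are also cuts of $D_i$ for large $i$. Hence there is $\varepsilon>0$ such that, for large $i$, every point of $D_i^1\cap B$ is at distance at least $\varepsilon$ from $\operatorname{bd}(D_i)$.

By Lemma 2.1, the facet functions of the facets of $D_i^k$ that meet $B$ belong to the finite set $\mathcal S$ of local integral functions with $|a|\le H_k/\varepsilon$. Since $B$ is convex and meets $\operatorname{int}(D_i^k)$, these facets define $D_i^k$ inside $B$. Therefore
$$D_i^k\cap B=\{y\in B:\ell(y)\le0\text{ for all }\ell\in\mathcal S\text{ with }\max\nolimits_{D_i^{k-1}}\ell<1\}.$$

*Stabilization.* For $k=1$, the truth of each condition $\max_{D_i}\ell<1$ is eventually constant, because $\sup_P\ell\ne1$. For $k\ge2$, by (9), the condition depends only on $D_i^{k-1}\cap B^+$. By induction on $k$, the set $D_i^k\cap B$ is eventually constant for every $B$.

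Interleaving two sequences shows that the eventual value does not depend on the sequence $(D_i)$. These values define $P_k(\Lambda)$. By (9), every face of $D_i^k$ that meets $B$ lies in $B^+$. Agreement on a ball larger than $B^+$ therefore gives the assertions about faces. □

We next identify the lattice seen from a random boundary point of $C$. Put $\tau(\nu)=N\kappa(\nu)^{-1/(n+1)}$, and let $S_\nu$ be the second fundamental form of $K$. For $\xi\in\nu^\perp$, define
$$A_\nu\big(x(\nu)+\xi+t\nu\big)=\big((\tau(\nu)S_\nu/R)^{1/2}\xi,\ \tau(\nu)t\big).$$
Here $\nu^\perp$ is identified with $\mathbb R^{n-1}$ by an oriented orthonormal frame, chosen continuously outside one point of the sphere.

The map $A_\nu$ has determinant one. Its linear part is $J_RM_\nu$, where $J_R=\operatorname{diag}(\rho^{-1},\dots,\rho^{-1},N)$ and $M_\nu$ does not depend on $R$. By Taylor's theorem, $A_\nu C\to P$ uniformly in $\nu$, with $C^1$ convergence of the boundaries on bounded sets.

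Suppose that $d(\nu,\tilde\nu)$ stays bounded, and let $v=(A_\nu x(\tilde\nu))'$. Uniformly on compact sets where the frame is continuous,
$$A_{\tilde\nu}A_\nu^{-1}=U_{-v}+o(1).\tag{10}$$
Indeed, $M_{\tilde\nu}M_\nu^{-1}\to I$. Conjugation by $J_R$ preserves the diagonal blocks and shrinks the upper right block. The map in (10) also sends $A_\nu x(\tilde\nu)$ to $0$, and the tangent hyperplane of $A_\nu C$ at that point to $\{y_n=0\}$. These two conditions determine its remaining entries in the limit.

**Proposition 5.2** *If $\nu$ has a fixed density, then the law of $\Lambda_\nu:=A_\nu\mathbb Z^n$ converges to $\mu$ as $R\to\infty$, for any choice of translations $z$.*

**Proof.** By approximation and a partition of unity, we may assume that the density is continuous and supported in a small compact patch. On this patch the frame is continuous and, after a rotation, $\operatorname{bd}(K)$ is a graph $(\xi,-\phi(\xi))$.

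The last row of $M_\nu$ is a multiple of $(\nabla\phi(\xi),1)$. Hence
$$M_\nu=W(\xi)\begin{pmatrix}I&0\\ \nabla\phi(\xi)^T&1\end{pmatrix},$$
with $W$ continuous and block upper triangular. The matrix $J_RWJ_R^{-1}$ converges uniformly to the block diagonal part of $W$.

The second factor lies in the expanding horospherical subgroup of $J_R$, and it has a density there because $\nabla\phi$ is a $C^1$ diffeomorphism. Expanding translates of such densities equidistribute in $X_0=\mathrm{SL}_n(\mathbb R)/\mathrm{SL}_n(\mathbb Z)$ [22, Proposition 2.2.1]. Subdividing the patch so that $W$ is nearly constant, we see that the linear parts of $\Lambda_\nu$ equidistribute in $X_0$.

The projection $X\to X_0$ is proper. So the laws of $\Lambda_\nu$ are tight, and every subsequential limit $\mu'$ projects to the invariant probability measure $\mu_0$ of $X_0$.

We show that $\mu'$ is $U$-invariant. Fix $v$ and $\varepsilon>0$. Let $W_{11}$ be the upper left block of $W$, and choose a smooth vector field $V$ with $|W_{11}V-v|\le\varepsilon$ on the patch. The total variation distance between the laws of $\xi$ and $\tilde\xi=\xi+\rho^{-n}V(\xi)$ tends to zero. The corresponding normals satisfy $(A_\nu x(\tilde\nu))'=W_{11}V+o(1)$. By (10),
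$$\Lambda_{\tilde\nu}=(U_{-v}+O(\varepsilon)+o(1))\Lambda_\nu.$$
Testing against compactly supported continuous functions and letting $\varepsilon\to0$ proves the invariance.

By Moore's theorem, $U$ acts ergodically on $(X_0,\mu_0)$. So almost every ergodic component of $\mu'$ projects to $\mu_0$. Ratner's theorem [25] says that each component is the invariant probability measure on a closed orbit of a closed connected subgroup $H\supseteq U$. Since the projected orbit has full measure, the Lie algebra of $H$ maps onto $\mathfrak{sl}_n$.

The kernel of this map is an $\mathfrak{sl}_n$-submodule of $\mathbb R^n$, so it is $0$ or $\mathbb R^n$. If it were $0$, the Levi–Malcev theorem would make $H$ conjugate to $\mathrm{SL}_n(\mathbb R)$ by a translation, and $H$ would fix a point of $\mathbb R^n$. But $U_v$ has no fixed point for $v\ne0$. Hence $H=\mathrm{ASL}_n(\mathbb R)$ and $\mu'=\mu$. □

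## 6. CG Closures of a Large Positively Curved Body

It suffices to prove the limit statements along an arbitrary sequence $(R_i,z_i)$ with $R_i\to\infty$. By Proposition 5.2 and Skorokhod's theorem, we can couple the random normals $\nu_i$ so that, almost surely,
$$\Lambda_{\nu_i}=g_i\Lambda,\qquad g_i\to\mathrm{id},\qquad D_i:=g_i^{-1}A_{\nu_i}(R_iK+z_i)\to P,\tag{11}$$
where $\Lambda$ is generic and has law $\mu$. Proposition 5.1 then applies to $(D_i)$.

**Proof of Theorem 2.1.** Let $\omega$ be the measure on the sphere obtained from surface measure on $\operatorname{bd}(C)$, weighted by $1/\tau$. Its total mass is $\operatorname{as}(K)N^n$. After normalization it has a bounded density that does not depend on $R$ or $z$.

Choose a continuous, compactly supported, radial function $\psi\ge0$ on $\mathbb R^{n-1}$ with integral one. Choose a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$. For $T\ge1$ put
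$$\Psi_T(y)=\psi(y')\,\chi\Big(\frac{y_n+|y'|^2/2}{T}\Big).$$
Write $u_G$ for the average of the vertices of a face $G$, and define
$$F_T(\nu)=\sum_G\Psi_T(A_\nu u_G),\qquad\Phi_T(\Lambda)=\sum_G\Psi_T(u_G).$$
The first sum is over the $j$-faces of $C^k$, and the second is over those of $P_k(\Lambda)$.

Take $\nu$ with law proportional to $\omega$. Under (11), Proposition 5.1 gives $F_T(\nu_i)\to\Phi_T(\Lambda)$ almost surely. Every face that contributes to $F_T(\nu)$ meets a cap with normal $\nu$ and height $O_T(1/N)$. By Proposition 4.1, $F_T(\nu)\lesssim_T\alpha(\nu)^p$ for a fixed $p\in(\gamma,n)$. Lemma 4.5 shows that these variables are uniformly integrable. Hence
$$N^{-n}\int F_T\,d\omega\longrightarrow\operatorname{as}(K)\int\Phi_T\,d\mu<\infty.\tag{12}$$

We now compute the weight that the integral gives to one face. Let $u\in C$ and $\nu_0=\nu(u)$. If $\Psi_T(A_\nu u)\neq0$, then $\delta(u)$ and $d(\nu,\nu_0)$ are $O_T(1)$, by (G3). On this range, put $v=(A_{\nu_0}x(\nu))'$. The tangential part of $A_{\nu_0}$ has determinant $1/\tau(\nu_0)$, so $d\omega=(1+o(1))\,dv$.

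Since $\Psi_T$ is unaffected by the choice of frame, (10) applies everywhere. Also $A_{\nu_0}u=(0,-\kappa(\nu_0)^{-1/(n+1)}\delta(u))$. Uniformly in $u\in C$, we obtain
$$\int\Psi_T(A_\nu u)\,d\omega(\nu)=\chi\big(-\kappa(\nu_0)^{-1/(n+1)}\delta(u)/T\big)+o(1).$$

Thus every face has weight at most $1+o(1)$. By Lemma 4.2, all but $O((N/T)^n)$ faces have weight $1+o(1)$. Together with (12), this gives
$$\operatorname{as}(K)\!\int\!\Phi_T\,d\mu\le\liminf\frac{f_j(C^k)}{N^n}\le\limsup\frac{f_j(C^k)}{N^n}\le\operatorname{as}(K)\!\int\!\Phi_T\,d\mu+O(T^{-n}).$$
Letting $T\to\infty$ proves the formula, with the finite constant
$$c_{n,j,k}=\sup_{T\ge1}\int\Phi_T\,d\mu.$$

The formula shows that this constant does not depend on $\psi$. For generic $\Lambda$, the facets of $P_k(\Lambda)$ are polytopes, so it has faces of every dimension $j<n$. If $\psi$ is positive on a sufficiently large ball and $T$ is large, then $\Phi_T>0$ with positive probability. Hence $c_{n,j,k}>0$. □

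For the second theorem we need the following known bound.

**Lemma 6.1** ([2]; see [13, Lemma 3]) *There is a function $f(n)$ with the following property. Let $Q\subseteq\mathbb R^n$ be a rational polytope, $a\in\mathbb Z^n$, $b\in\mathbb Z$ and $g\ge0$. If $\langle a,x\rangle\le b$ holds on $Q^\infty$ and $\langle a,x\rangle\le b+g$ holds on $Q$, then $\langle a,x\rangle\le b$ holds on $Q^k$ for all $k\ge1+f(n)g$.*

**Proof of Theorem 2.2.** We begin with (iii). Here no constant depends on $k$, and we may assume $k\ge4$.

Suppose $r(\nu)>k$, and let $w$ be a vertex of $C^\infty$ that maximizes $\nu$. For each facet $\langle a,x\rangle\le b$ of $C^\infty$ through $w$, with $a$ primitive, put
$$g_a=\sigma_C(a)-b,\qquad t_a=(Ng_a/\|a\|)^{1/2}.$$
We have $t_a^2\lesssim N$, because $C^\infty$ contains every point of $C$ at distance at least $\sqrt n$ from the boundary.

The vector $\nu$ is a nonnegative combination of these normals, so one of these inequalities fails on $C^k$. Lemma 6.1, applied to $C^1$, gives $g_a\gtrsim k$ for that facet. The cap it cuts from $C$ contains a pyramid over a lattice $(n-1)$-simplex, of volume at least $g_a/n!$. By (G1), the cap has volume $O(t_a^{n+1})$. Hence
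$$t:=\max_at_a\ge t_*:=c\,k^{1/(n+1)}$$
for a constant $c>0$.

By (G3), all the unit normals $\bar a$ are within $O(t)$ of $\nu(w)$ in the metric $d$. The same holds for $\nu$, because small spherical caps are spherically convex.

Take $a$ with $t_a=t$. Its cap has no interior integer point, and by (G1) it contains a translate of $c_0E(\bar a,t)$. The flatness theorem [21] gives $p\in\mathbb Z^n\setminus\{0\}$ with $\sigma_{E(\bar a,t)}(p)\lesssim1$. By (G2), $\sigma_{E(\nu,t_*)}(p)\lesssim1$. So $\|p\|\lesssim N/t_*^2$, and the component of $p$ orthogonal to $\nu$ has length $O(1/(\rho t_*))$. A union bound, similar to the estimate in [5], gives
$$\Pr(r(\nu)>k)\lesssim\sum_{0<\|p\|\lesssim N/t_*^2}(\rho t_*\|p\|)^{-(n-1)}\lesssim(\rho t_*)^{-(n-1)}\frac N{t_*^2}=t_*^{-(n+1)}\lesssim\frac1k.$$

For (i), use the coupling (11). In the coordinates of $D_i$, the objective is $y\mapsto(g_iy)_n$, which converges to $y_n$. The closures and integer hulls of $D_i$ eventually contain a fixed lattice point, so their maximizers stay in a bounded set. By Proposition 5.1 and genericity, almost surely
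$$\tau(\nu_i)\Delta_k(\nu_i)\to-\max_{y\in P_k(\Lambda)}y_n,\qquad\tau(\nu_i)\Delta_\infty(\nu_i)\to-\max_{y\in\Lambda\cap P}y_n.$$
Both limits are positive, because both sets lie in $\operatorname{int}(P)$. This proves (i).

For (ii), the vertices of $P_k(\Lambda)$ are rational points of $\Lambda$, so by genericity they have distinct last coordinates. The maximizer of $y_n$ is therefore a single vertex. For large $i$ it is also the unique maximizer of $(g_iy)_n$ on $D_i^k$. So eventually $r(\nu_i)\le k$ holds exactly when this vertex belongs to $\Lambda$.

Hence $\Pr(r(\nu)\le k)$ converges to a number $p_{n,k}$ that depends only on $n$ and $k$. Also $\Pr(r(\nu)=0)=0$, because $\operatorname{bd}(C)$ contains only finitely many integer points. Part (iii), applied to the ball, shows that $p_{n,k}\to1$ as $k\to\infty$. □

## Appendix A. Omitted Proofs

**Proof of Lemma 2.1.** We show that $C^k$ is defined by finitely many integral functions that satisfy both bounds. A positive integer multiple of each facet function occurs in such a system, so this proves the lemma. For $k=1$, use Theorem 1.1.

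Let $\ell_i\le0$ be such a system for $C^k$. By linear programming duality, the function $\langle a,\cdot\rangle-\lfloor\sigma_{C^k}(a)\rfloor$ equals $\sum_i m_i\ell_i+f$, where $0\le f<1$, $m_i\ge0$, and at most $n$ multipliers are nonzero. The function
$$\tilde\ell=\sum_i(m_i-\lfloor m_i\rfloor)\ell_i+f$$
is integral. It is less than one on $C^k$ and at most $nH_k+1=H_{k+1}$ on $C$. The inequalities $\tilde\ell\le0$ and $\ell_i\le0$ imply the original cut. There are finitely many functions $\tilde\ell$, because their coefficients are bounded. Together with the $\ell_i$, they define $C^{k+1}$. □

**Verification of Example 2.1.** Let $Q_m=\operatorname{conv}(\{0\}\cup D_m)+\frac14B^3$. This body is smooth and contains $\frac14B^3$, so its polar $C_m$ is strictly convex and lies in $4B^3$.

The cut with normal $a$ is tight at $0$ exactly when $\sigma_{C_m}(a)<1$. By Theorem 1.1, the normal cone of $C_m^1$ at $0$ is therefore generated by $\mathbb Z^3\cap\operatorname{int}(Q_m)$. These generators have $a_1\in\{0,1\}$.

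Those with $a_1=0$ satisfy $\sqrt3|a_3|<a_2+\frac12$, and hence $|a_3|\le a_2$. In particular, the cone is pointed. Those with $a_1=1$ span a polygon. After division by $m$, this polygon converges to $\operatorname{conv}(D\cup\frac34D)$, where $D$ is the unit disk about $(2,0)$.

On this limit, the minimizers of $a_2+ta_3$ for $|t|<1$ form a circular arc. So the number of vertices of the polygon that uniquely minimize such a functional tends to infinity. Each of them spans an extreme ray of the normal cone, and hence gives a facet of $C_m^1$. □

**Proof of Lemma 4.5.** We may assume that $t$ exceeds a large constant. If $\alpha(\nu)>t$, then (L1) gives a rational subspace $S$, of dimension $m\in\{1,\dots,n-1\}$ and height $H=\det(S\cap\mathbb Z^n)$, such that
$$tH\lesssim\operatorname{vol}(S\cap E(\nu,1))\lesssim\rho^{m-1}\min\Big\{\rho,\frac1{N\|\nu_S\|}\Big\}.$$
Here $\nu_S$ is the projection of $\nu$ onto $S$. Thus $H\lesssim\rho^m/t$ and $\|\nu_S\|\lesssim\rho^{m-n}/(tH)$.

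For fixed $S$ we have $\Pr(\|\nu_S\|\le\varepsilon)\lesssim\varepsilon^m$. There are $O(H^n)$ rational subspaces of height at most $H$ [26]. Summing over dyadic ranges of $H$, the contribution of dimension $m$ is at most a constant times
$$\Big(\frac{\rho^{m-n}}t\Big)^m\Big(\frac{\rho^m}t\Big)^{n-m}=t^{-n}.\qquad\square$$
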